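\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathcal{T}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ot}{\widetilde O}

\begin{document}

\title{The Most Precisely Estimable Treatment Effect for a Target Population of Given Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weighted average treatment effect (WATE) can be easier to estimate than the average treatment effect because it leaves part of the population out. We ask how precisely one can estimate the average effect in some population that contains at least a fraction $\rho$ of all subjects, when any subjects at all may be left out. For every $0<\rho<1$ and every distribution with a constant treatment effect, we find the exact efficiency bound among procedures that remain valid under heterogeneous effects. The bound is always finite, and it requires no moments, densities or strict overlap. We construct one doubly robust estimator that attains it under rate conditions on the working models, and with no further conditions if the propensity score is known. We also describe the optimal population. When the bound is positive, this population never excludes a whole covariate stratum. At any size below that of the overlap population, it gives strictly better precision than overlap weights unless the outcome is normal and homoscedastic. For outcomes with a decreasing hazard rate, it is obtained by dropping the largest outcomes in each stratum.
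\end{abstract}

\section{Introduction}

The average treatment effect (ATE) describes everyone in the sampled population, and a few subjects can make it very hard to estimate. In a comparison of two diabetes therapies, for instance, some patients almost never receive one of the therapies, and others have extreme outcomes. A common response is to estimate a weighted ATE (WATE) for another target population \cite{hirano2003}. This gains precision, but the conclusion applies to fewer patients. If it must still apply to 90\% of them, how much precision can be gained, and who should be left out?

Most work on the choice of target uses a function $h(X)$ of the covariates. Crump \emph{et al.} \cite{crump2006,crump2009} found the weights and the covariate subsets with the smallest variance. Under homoscedasticity the best weights are the overlap weights, which define the ATE for the overlap population (ATO) \cite{li2018}; see also \cite{barnard2024} on selecting among estimands. Tao and Fu \cite{tao2018} gave augmented inverse probability weighting (AIPW) estimators for general $h$, and two of their comments prompt our question. They describe the ATO as the WATE with the smallest asymptotic variance. They also argue that an estimator which misses its intended population may still be preferred for its precision, because it estimates the average effect in another population. If that defense is accepted, then every estimator of the average effect in \emph{some} population is a competitor, whether or not covariates describe that population.

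Poirier and S\l oczy\'nski \cite{poirier2024} proposed judging an estimand by the size of the largest subpopulation that it represents. They use size as a diagnostic, for subpopulations whose membership is independent of the counterfactual outcomes given $X$. We use it as a constraint and drop the independence requirement. Another line of work gains precision from the shape of the outcome distribution. For randomized experiments with a constant effect, Athey \emph{et al.} \cite{athey2023} obtained efficient weighted averages of quantile effects. Their weights can be negative or can concentrate at one quantile, and they point out the resulting tension between precision and interpretation. Feng \emph{et al.} \cite{feng2024} minimized the variance of regression estimators over monotone scores, which corresponds to requiring nonnegative quantile weights. Neither paper controls the size of the population represented. We know of no earlier efficiency bound under such a constraint.

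In this paper, we determine that bound for every size $\rho\in(0,1)$. The lower bound applies to arbitrary statistics, and it allows the target to change with the distribution and with the data. It is attained by an estimator that applies the AIPW estimator of \cite{tao2018} to distribution functions. The resulting confidence interval is valid under arbitrary heterogeneity. Finally, we characterize the optimal population by a threshold rule, which we solve explicitly for several outcome distributions.

Section 2 defines the estimands, states the bound and constructs the estimator. Section 3 describes the optimal populations and gives examples. Section 4 discusses limitations. The proofs are in the Appendix.

\section{The WATE for a population of given size}

\subsection{Definition and identifiability}\label{sec:def}

Let $P$ be the law of $(X,A,Y(0),Y(1))$, with covariates $X\in\mathbb R^d$, treatment $A\in\{0,1\}$ and real counterfactual outcomes. We observe $n$ independent copies of $O=(X,A,Y)$. Every law in this paper satisfies three assumptions.
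\begin{enumerate}
\item Consistency: $Y=Y(A)$.
\item Strong ignorability: $A$ is independent of $\{Y(0),Y(1)\}$ given $X$.
\item Positivity: $\pi(X)=\Pr(A=1\mid X)$ lies in $(0,1)$ almost surely.
\end{enumerate}
Write $D=Y(1)-Y(0)$, $v=\pi(1-\pi)$ and $F_a(y\mid x)=\Pr(Y\le y\mid A=a,X=x)$.

A \emph{target population} is an inclusion probability $H=H\{X,Y(0),Y(1)\}\in[0,1]$ with $E|HD|<\infty$. Its \emph{size} is $E(H)$ and its WATE is $\tau_H=E(HD)/E(H)$. For a fixed $\rho\in(0,1)$, the acceptable estimands form the set
\[
\T_\rho(P)=\{\tau_H: E(H)\ge\rho\}.
\]
We can rescale $H$ to have size exactly $\rho$, so $\T_\rho(P)$ is a nonempty interval. Its endpoints are the two tail means of $D$ studied by Kallus \cite{kallus2023}. If $D$ takes values in an interval of length $b$, every member of $\T_\rho(P)$ is within $(1-\rho)b$ of the ATE. The ATO has $H\propto v(X)$, and the largest such $H$ has size $\rho_O=E(v)/\operatorname{ess\,sup}v$ \cite{poirier2024}.

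The law of $D$ is not identified, but many members of $\T_\rho(P)$ are. A \emph{scheme} $s$ consists of finitely many pairs $(h_j,w_j)$. The functions $h_j:\mathbb R^d\to[0,1]$ are positive on disjoint sets and have $p_j=E\{h_j(X)\}>0$. The functions $w_j:\mathbb R\to[0,1]$ are Lipschitz, are not identically zero, and vanish outside $[\epsilon_s,1-\epsilon_s]$ for some $\epsilon_s>0$. Put
\[
W_j(u)=\int_0^u w_j,\qquad F_{aj}(y)=\frac{E\{h_j(X)F_a(y\mid X)\}}{p_j},\qquad m_s=\sum_jp_jW_j(1),
\]
and define the identified quantity
\begin{equation}\label{eq:taus}
\tau_s=\sum_j\frac{p_j}{m_s}\int_0^1w_j\,(F_{1j}^{-1}-F_{0j}^{-1})\,du
=\sum_j\frac{p_j}{m_s}\int_{\mathbb R}\{W_j(F_{0j})-W_j(F_{1j})\}\,dy .
\end{equation}
The two forms agree by Fubini's theorem. An example is a stratified difference of smoothly trimmed means. Different subjects are trimmed in the two arms, yet the result is an average of individual effects.

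\begin{prop}\label{prop:id}
For every law $P$ and every scheme $s$, there is a target population $H$ with $E(H)=m_s$ and $\tau_H=\tau_s$.
\end{prop}

Rank preservation is not needed. To construct $H$, we move each subject at constant speed from $Y(0)$ to $Y(1)$, and average the weight that the subject's rank receives along the way. The proof integrates the familiar fact that the derivative of a quantile is a local average of individual derivatives \cite{hoderlein2007}.

\subsection{The efficiency bound}\label{sec:bound}

We measure precision at a law $P_0$ with a constant effect $D\equiv\theta$, which includes the case of no effect. We require validity at nearby laws, where effects may be heterogeneous. Call $P_n$ a \emph{local sequence} at $P_0$ if it gives $(X,A)$ the same law as $P_0$, and the density of $O$ under $P_n$ relative to $P_0$ is $1+O(n^{-1/2})$ uniformly.

There is a reason to measure precision at such laws. Suppose that two schemes of size above $\rho$ have different values at some law. By \eqref{eq:taus} and Proposition \ref{prop:id}, any number strictly between these values eventually lies in $\T_\rho(P_n)$ along every local sequence at that law. A constant would then be a perfect local estimator, and no positive bound could hold.

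Under $P_0$, let $Q_x$ be the quantile function of $Y(0)$ given $X=x$. It is monotone, so it has a finite derivative $q_x\ge0$ almost everywhere. Let $U$ be uniform on $(0,1)$ and independent of $(X,A)$, and write $\av{g}=E\{g(X,U)\}$. Think of $w(x,u)\in[0,1]$ as the probability of including a subject with covariates $x$ and conditional rank $u$. With $K(u,t)=\min(u,t)-ut$, define
\[
G_w(x,u)=\frac1{v(x)}\int_0^1K(u,t)\,w(x,t)\,q_x(t)\,dt,\qquad c_w=q\,G_w,\qquad \En(w)=\av{w\,c_w},
\]
where $0\cdot\infty=0$. Our bound is
\begin{equation}\label{eq:V}
V(\rho)=\rho^{-2}\min\{\En(w):\ 0\le w\le1,\ \av w=\rho\}.
\end{equation}

To interpret it, recall that for nondecreasing $\psi$,
\begin{equation}\label{eq:hoeff}
\var\{\psi(U)\}=\iint K(u,t)\,d\psi(u)\,d\psi(t).
\end{equation}
Let $\psi_w(x,u)=\int_{1/2}^uw(x,t)q_x(t)\,dt$. Then $\En(w)=E\{\var(\psi_w\mid X)/v\}$. When this is finite, $G_w(x,\cdot)$ is finite and concave and vanishes at $0$ and $1$, for almost every $x$. Moreover,
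\begin{equation}\label{eq:dir}
\partial_uG_w=-\{\psi_w-E(\psi_w\mid X)\}/v,\qquad \En(w)=\av{v\,(\partial_uG_w)^2}.
\end{equation}
If $w=h(x)$ and $Q_x$ is locally absolutely continuous, then $\En(w)=E(h^2\sigma^2/v)$, where $\sigma^2(X)=\var\{Y(0)\mid X\}$. This gives the usual variance for a covariate target \cite{hahn1998,crump2006}. In general, $2c_w(x,u)$ is the marginal cost of including a subject, and the best population includes the cheapest subjects.

\begin{prop}\label{prop:kkt}
The minimum in \eqref{eq:V} is finite and is attained. A feasible $w$ is a minimizer if and only if, for some $\kappa\in[0,\infty)$ and almost everywhere,
\begin{equation}\label{eq:kkt}
c_w\le\kappa\ \text{ on }\{w>0\},\qquad c_w\ge\kappa\ \text{ on }\{w<1\}.
\end{equation}
In that case $\rho^2V(\rho)=\kappa\rho-\av{(\kappa-c_w)_+}$.
\end{prop}

Conditions of this form are known from constrained equilibrium problems in potential theory \cite{dragnev1997}. Here $c_w$ has a second meaning: it is the least favorable pattern of individual effects. Combining it with Pfanzagl's testing argument \cite{pfanzagl1970} gives the lower bound. Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\alpha)$.

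\begin{theorem}\label{thm:lower}
Let $P_0$ have constant effect $\theta$ and $V(\rho)>0$, and let $0<\alpha<1$. Suppose that the statistics $T_n$ satisfy
\begin{equation}\label{eq:valid}
\limsup_nP_n\{T_n<\inf\T_\rho(P_n)-\epsilon n^{-1/2}\}\le\alpha
\end{equation}
for every local sequence and every $\epsilon>0$. Then, even if $\pi$ is known,
\begin{equation}\label{eq:lower}
\limsup_nP_0\{\sqrt n(T_n-\theta)\le t\}\le\Phi\{tV(\rho)^{-1/2}-z\}\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

Condition \eqref{eq:valid} asks only that $T_n$ be an upper confidence limit for the effect in some population of size $\rho$. Changing the sign of $Y$ gives the same bound for lower limits. With $\alpha=1/2$, the theorem covers point estimators. In particular, suppose that along every local sequence $\sqrt n(T_n-\tau_n)$ converges in law to $N(0,\sigma_T^2)$ for some $\tau_n\in\T_\rho(P_n)$. Then $\sigma_T^2\ge V(\rho)$.

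\subsection{Estimation with unknown propensity score and outcome distribution}\label{sec:est}

We choose among schemes by their estimated variances, as Jaeckel \cite{jaeckel1971} did for trimmed means. Let $L=\lceil\log n\rceil$. Split the sample into two parts $I_1,I_2$ of size $\lceil n/L\rceil$ and a main part $I_3$ of size $n_3$. On $I_1$, fit working models $\hat\pi(x)\in(0,1)$ and $\hat F_a(y\mid x)\in[0,1]$ by any method. With $\hat\pi_1=\hat\pi$ and $\hat\pi_0=1-\hat\pi$, put
\[
\phi_a(y)=\hat F_a(y\mid X)+\frac{I(A=a)}{\hat\pi_a(X)}\{I(Y\le y)-\hat F_a(y\mid X)\}.
\]

Let $\mathcal W$ be the set of nonzero continuous piecewise linear functions into $[0,1]$ that have rational nodes and values and compact support in $(0,1)$. A \emph{candidate} consists of a positive integer $\ell$, disjoint half-open dyadic cubes $B_1,\dots,B_J$, and $w_1,\dots,w_J\in\mathcal W$. It defines a scheme through
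\[
h_j(x)=I(x\in B_j)\min[1,\ \ell\,\hat\pi(x)\{1-\hat\pi(x)\}].
\]
Enumerate the candidates, with repetitions if needed, so that in the $k$th one $\ell$, $J$ and the Lipschitz constants are at most $k$. Call its scheme $s_k$. Population quantities such as $\tau_{s_k}$ are computed with $I_1$ held fixed.

On either $I_2$ or $I_3$, we estimate $p_j$ by the sample mean of $h_j$, and $F_{aj}(y)$ by $\sum_ih_j(X_i)\phi_{a,i}(y)/\sum_ih_j(X_i)$. The latter is one arm of the AIPW estimator of \cite{tao2018}, applied to the outcome $I(Y\le y)$. We substitute these estimates into $m_s$ and into the second form of \eqref{eq:taus}, integrating over $[-L,L]$ only. A tilde marks estimates from $I_2$, and $\hat\tau_s$ is the estimate from $I_3$. Linearizing this estimator gives
\begin{equation}\label{eq:xi}
\xi_s=\sum_j\frac{h_j(X)}{m_s}\Big(\sum_{a=0}^1(-1)^a\int_{-L}^L\{W_j(F_{aj})+w_j(F_{aj})(\phi_a-F_{aj})\}\,dy-\tau_sW_j(1)\Big).
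\end{equation}
Let $\tilde V_s$ be the mean over $I_2$ of the square of \eqref{eq:xi}, with $\tilde m_s,\tilde F_{aj},\tilde\tau_s$ substituted.

Call $s=s_k$ \emph{admissible} if $k\le L$ and, for all $a$ and $j$,
\[
\tilde p_j\ge\frac2L,\qquad\tilde m_s\ge\rho+\frac1L,\qquad\tilde F_{aj}(-L)\le\epsilon_s-\frac1L,\qquad\tilde F_{aj}(L)\ge1-\epsilon_s+\frac1L .
\]
Let $\hat s$ be the first admissible scheme that minimizes $\tilde V_s$. The estimator and its confidence limits are
\[
\hat\tau=\hat\tau_{\hat s},\qquad T^\pm=\hat\tau\pm z\{(\tilde V_{\hat s}+1/L)/n_3\}^{1/2},\qquad 0<\alpha<1/2 .
\]
If no scheme is admissible, set $\hat\tau=0$ and $T^\pm=\pm\infty$. Let $\tau_n=\tau_{\hat s}$ when $\hat s$ exists and $m_{\hat s}\ge\rho$, and otherwise let $\tau_n$ be any member of $\T_\rho(P)$. By Proposition \ref{prop:id}, we always have $\tau_n\in\T_\rho(P)$. With $\|\cdot\|$ the $L^2$ norm under the law of $X$, put
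\[
r_n=\|\hat\pi-\pi\|\ \max_a\sup_y\|\hat F_a(y\mid\cdot)-F_a(y\mid\cdot)\|.
\]

\begin{theorem}\label{thm:upper}
For any $\gamma>0$, the estimator has the following properties.
\begin{enumerate}
\item \textbf{Double Robustness}: Fix $P$. Suppose that $r_n=O_P(n^{-\gamma})$, and that $\|\hat\pi-\pi^*\|=o_P(1)$ for some $\pi^*$ with values in $(0,1)$. Then $\hat\tau-\tau_n=o_P(1)$.
\item \textbf{Validity}: Along any sequence of laws $P_n$ under which $r_n=O_P(n^{-1/2-\gamma})$, both $P_n(T^+<\tau_n)$ and $P_n(T^->\tau_n)$ are at most $\alpha+o(1)$.
\item \textbf{Efficiency}: Let $P_0$ have constant effect $\theta$. Suppose that $r_n=O_P(n^{-1/2-\gamma})$, that $\|\hat\pi-\pi\|=O_P(n^{-\gamma})$, and that $\|\hat F_a(y\mid\cdot)-F_a(y\mid\cdot)\|=o_P(1)$ for each $a$ and $y$. Then $T^\pm$ are valid along all local sequences, $\tilde V_{\hat s}\to V(\rho)$ in probability, and $\sqrt n(\hat\tau-\theta)$ converges in law to $N\{0,V(\rho)\}$. In particular, $T^+$ attains \eqref{eq:lower}.
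\end{enumerate}
\end{theorem}

\textbf{Remark}. The rate condition in Property 1 holds if either working model converges to the truth at a polynomial rate. If $\pi$ is known, take $\hat\pi=\pi$ and a universally consistent nearest neighbor estimator $\hat F_a$ in each arm \cite{stone1977}. Then $r_n=0$, and positivity transfers consistency within each arm to the whole population. So Property 2 holds uniformly over all outcome distributions, and Property 3 holds at every $P_0$. Thus $V(\rho)$ is the exact bound under the three basic assumptions alone.

\section{Optimal target populations}

For a minimizer $w$ of \eqref{eq:V}, let $h(x)=\int_0^1w(x,u)\,du$ be the fraction of stratum $x$ that is retained. For comparison, the efficient variance for the ATO under a constant effect is $V_O=E(v\sigma^2)/\{E(v)\}^2$.

\begin{theorem}\label{thm:shape}
Let $P_0$ have a constant effect.
\begin{enumerate}
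\item \textbf{No Covariate Trimming}: If $V(\rho)>0$, every minimizer has $h(X)>0$ almost surely.
\item \textbf{Between the ATE and the ATO}: If in addition $Y(0)-\mu(X)$ is independent of $X$ for some function $\mu$, then $h=\Lambda(v)$ almost surely, where $\Lambda(v)$ is nondecreasing and $\Lambda(v)/v$ is nonincreasing.
\item \textbf{Overlap Weights}: If $0<V_O<\infty$ and $\rho<\rho_O$, then $V(\rho)\le V_O$. Equality holds if and only if $Y(0)$ given $X$ is almost surely normal with a variance that does not depend on $X$.
\item \textbf{Long Right Tails}: If $(1-u)q_x(u)$ is positive and nondecreasing in $u$ for almost every $x$, then every minimizer is $w(x,u)=I\{u\le h(x)\}$ almost everywhere.
\end{enumerate}
\end{theorem}

The condition in Property 4 holds when the outcome has a nonincreasing hazard rate. Examples are exponential and Pareto outcomes, and gamma or Weibull outcomes with shape at most one. For these, the bound is attained by discarding the largest outcomes, in a proportion that depends on the stratum.

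Table \ref{tab} solves \eqref{eq:V} for four location-scale families with arbitrary $\pi(x)$ and $\sigma(x)>0$. In each case,
\[
V(\rho)=\rho^{-2}E\{\sigma^2e(h)/v\},
\]
and $\kappa$ is chosen so that $E(h)=\rho$. Normal outcomes call for no selection on the outcome, and the optimal target is $v/\sigma^2$ with a cap. For homoscedastic uniform outcomes it is $\sqrt v$ with a cap. So the outcome distribution determines even the dependence on the propensity score.

\begin{table}[ht]
\centering\footnotesize
\caption{Optimal populations, with $\lambda=\kappa v(x)/\sigma^2(x)$ and $\bar h=1-h$. The last two columns give $V(\rho)$ divided by the ATE bound when $\pi$ and $\sigma$ are constant. They are values of $e(\rho)/\rho^2$, not simulation results.}\label{tab}
\begin{tabular}{llllcc}
\toprule
Outcome & Ranks kept & Fraction $h$ & $e(h)$ & $\rho=0.9$ & $\rho=0.5$\\
\midrule
Normal & all equally & $\min(1,\lambda)$ & $h^2$ & 1.00 & 1.00\\
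Laplace & central & $1-\exp(-2\lambda)$ & $h+\bar h\log\bar h$ & 0.83 & 0.61\\
Exponential & lowest & $-\log\bar h-h=\lambda$ & $2h+2\bar h\log\bar h-h^2$ & 0.65 & 0.23\\
Uniform & two equal tails & $\min(1,\sqrt{2\lambda/3})$ & $h^3$ & 0.90 & 0.50\\
\bottomrule
\end{tabular}
\end{table}

In a completely randomized trial with homoscedastic exponential outcomes, no covariate target improves on the ATE. Yet giving up 10\% of the population reduces the variance by 35\%, and Theorem \ref{thm:lower} shows that no method gains more.

For an example with poor overlap, let $\pi(X)$ be uniform on $(0,1)$ and let the outcome be normal with $\sigma=1$. The ATE bound is infinite. The ATO has size $2/3$ and variance $6$. Restricting to $0.1\le\pi\le0.9$, as suggested in \cite{crump2009}, gives size $0.8$ and variance $6.87$. The optimal target $h=\min(1,v/0.09)$ is better in both respects, with size $0.904$ and variance $6.79$.

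\section{Discussion}

We have found the exact trade-off between the size of a target population and the precision of its average effect. The bound covers every way of leaving subjects out, and one doubly robust estimator attains it. The optimality of overlap weights among covariate targets extends to this larger class only for homoscedastic normal outcomes, in the sense of Theorem \ref{thm:shape}.

The results have three limitations. First, the population in Proposition \ref{prop:id} is latent. Its size and its share in each cube are identified, but its members are not. It supports a claim about how many patients an effect applies to, and it does not give a rule for selecting them. Second, efficiency is established pointwise at laws with a constant effect. Elsewhere we prove validity only, for the reason given in Section \ref{sec:bound}. Third, the slowly growing list of candidates serves to prove attainability, and we have not studied its finite-sample behavior. In practice, Table \ref{tab} suggests a short list of schemes to compare.

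\section*{Appendix}

\emph{Proof of Proposition \ref{prop:id}.}
Fix $j$, drop it from $w_j$ and $W_j$, and work under the law $h_j\,dP/p_j$. For $t\in[0,1]$, let $Y_t=Y(0)+tD$ have distribution function $F_t$, and put
\[
\bar w_t(y)=\int_0^1w\{(1-r)F_t(y-)+rF_t(y)\}\,dr,\qquad H_j=\int_0^1\bar w_t(Y_t)\,dt\in[0,1].
\]
A rank with ties broken at random is uniform, so $E(H_j)=W(1)$. Choose $M$ with $\Pr\{\max_a|Y(a)|>M\}<\epsilon_s$. Every $\bar w_t$ vanishes outside $[-M,M]$. Also, $|D|$ times the length of $\{t:|Y_t|\le M\}$ is at most $2M$. Hence $|H_jD|\le2M$. We claim that
\begin{equation}\label{eq:path}
E(H_jD)=\int\{W(F_0)-W(F_1)\}\,dy .
\end{equation}

Suppose first that $(Y(0),Y(1))$ has finite support. The paths $t\mapsto Y_t$ of distinct support points cross at finitely many times. Between these times, each point occupies a fixed interval of ranks whose length is its probability. So $t\mapsto\int wF_t^{-1}\,du$ is continuous and piecewise linear, with slope $E\{\bar w_t(Y_t)D\}$. Integrating over $t$ gives \eqref{eq:path}.

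In general, apply this case to the empirical law of $N$ independent pairs. Almost surely the same $M$ works for all large $N$. By the Glivenko--Cantelli theorem for half-planes, the empirical $F_t(y)$ converges uniformly in $(t,y)$, and hence so does $\bar w_t(y)$. The bound on the length of $\{t:|Y_t|\le M\}$ then shows that the empirical version of $H_jD$ converges uniformly to $H_jD$. The left side of \eqref{eq:path} therefore converges by the law of large numbers. The right side converges because its integrand converges uniformly and vanishes outside $[-M,M]$. This proves the claim, and $H=\sum_jh_j(X)H_j$ has the required size and effect. $\Box$

\medskip\noindent
\emph{Proof of Proposition \ref{prop:kkt}.}
The sets $S_N=\{(x,u):v(x)\ge1/N,\ q_x(u)\le N\}$ increase to a set of full measure. Each map $w\mapsto\En(w1_{S_N})$ is a bounded nonnegative quadratic form on $L^2$, and these maps increase to $\En$ for $w\ge0$. Thus $\En$ is convex and weakly lower semicontinuous on the feasible set, which is weakly compact. So the minimum is attained. It is finite because a multiple of $1_{S_N}$ is feasible for large $N$.

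Let $w$ be a minimizer. Then $c_w$ is finite almost everywhere. Let $\kappa$ be its essential infimum on $\{w<1\}$, a set of positive measure. If \eqref{eq:kkt} fails, there are $b_0<b_1\le N$ and sets of positive measure
\[
C_0\subset S_N\cap\{w\le1-1/N,\ c_w\le b_0\},\qquad C_1\subset S_N\cap\{w\ge1/N,\ b_1\le c_w\le N\}.
\]
Put $g=1_{C_0}/\av{1_{C_0}}-1_{C_1}/\av{1_{C_1}}$. For small $\epsilon>0$, the function $w+\epsilon g$ is feasible and $\En(w+\epsilon g)=\En(w)+2\epsilon\av{gc_w}+O(\epsilon^2)<\En(w)$. This is a contradiction.

Conversely, \eqref{eq:kkt} gives $w(\kappa-c_w)=(\kappa-c_w)_+$, so $\En(w)=\kappa\rho-\av{(\kappa-c_w)_+}<\infty$. For feasible $w'$ with $\En(w')<\infty$, it also gives $(w'-w)(c_w-\kappa)\ge0$. By the Cauchy--Schwarz inequality,
\[
\En(w)\le\av{w'c_w}\le\{\En(w)\En(w')\}^{1/2}.
\]
Hence $w$ is a minimizer. $\Box$

\medskip\noindent
\emph{Proof of Theorem \ref{thm:lower}.}
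Let $w$ be a minimizer with threshold $\kappa$, and let $w_N=w1_{S_N}$. Then $c_{w_N}\uparrow c_w$, so
\[
b_N=\kappa\rho-\av{(\kappa-c_{w_N})_+}\ \longrightarrow\ \rho^2V(\rho)>0 .
\]
Fix $N$ with $b_N>0$, fix $t'>t$, and put $\beta=\rho t'/b_N$. The function $G=G_{w_N}$ is nonnegative, vanishes at $u=0$ and $u=1$, and has $|\partial_uG|\le N^2$ by \eqref{eq:dir}. For large $n$, the map
\[
u\mapsto u-\beta n^{-1/2}\{a-\pi(X)\}G(X,u)
\]
is therefore an increasing bijection of $[0,1]$. Let $U_{a,n}$ be the preimage of $U$. Define $P_n$ by keeping $(X,A)$ and setting
\[
Y(a)=a\theta+Q_X(U_{a,n}),\qquad a=0,1 .
\]
The same formula with $U$ in place of $U_{a,n}$ gives $P_0$.

Given $(X,A)$, the variable $U_{A,n}$ has density $1-\beta n^{-1/2}(A-\pi)\partial_uG$. The observation $O$ is a fixed function of $(X,A,U_{A,n})$, so $P_n$ is a local sequence. Consider the larger experiment in which these $n$ triples are observed. Its score is bounded. By Taylor expansion and the central limit theorem, its log likelihood ratio converges under $P_0$ to $N(-\nu^2/2,\nu^2)$, where by \eqref{eq:dir}
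\[
\nu^2=\beta^2\av{v(\partial_uG)^2}=\beta^2\En(w_N)\le\beta^2\rho^2V(\rho).
\]

We next bound the effect in every population of size $\rho$. Since $U_{0,n}\le U\le U_{1,n}$, the variable $d_n=\sqrt n(D-\theta)/\beta$ is nonnegative. Also $\sqrt n(U_{a,n}-U)\to\beta(a-\pi)G(X,U)$, and $Q_X$ is almost surely differentiable at $U$. Hence $d_n\to qG=c_{w_N}$ almost surely. For every $H\in[0,1]$ with $E(H)=\rho$,
\[
E(Hd_n)\ge\kappa\rho-E(\kappa-d_n)_+ .
\]
The right side does not depend on $H$, and it tends to $b_N$ by bounded convergence. Therefore
\[
\liminf_n\sqrt n\{\inf\T_\rho(P_n)-\theta\}\ge\beta b_N/\rho=t' .
\]

By \eqref{eq:valid} with $\epsilon<t'-t$, the event $\{\sqrt n(T_n-\theta)\le t\}$ has probability at most $\alpha+o(1)$ under $P_n$. The Neyman--Pearson lemma and Le Cam's third lemma \cite{vaart1998}, applied in the larger experiment, bound its probability under $P_0$ by $\Phi(\nu-z)+o(1)$. Finally, $\nu\le t'\rho^2V(\rho)^{1/2}/b_N$. Let $N\to\infty$ and then $t'\downarrow t$. $\Box$

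\medskip
The next lemma shows that the candidates approach the bound, although they pool over cubes and $Q_x$ may have a singular part.

\begin{lemma}\label{lem}
Let $P_0$ have a constant effect, and form the schemes with $\hat\pi=\pi$. Put $\psi_j(y)=\int_{-\infty}^yw_j\{F_{0j}(y')\}\,dy'$ and
\[
V_s=m_s^{-2}\sum_jE\big[h_j^2\,\var\{\psi_j(Y(0))\mid X\}/v\big].
\]
For every $\eta>0$, some candidate has all $p_j>0$, $m_s>\rho$ and $V_s<V(\rho)+\eta$.
\end{lemma}

\noindent\emph{Proof.}
Put $b=\rho^2\{V(\rho)+\eta\}$. Mix a minimizer with a small proportion of $1_{S_N}$, where $\av{1_{S_N}}>\rho$. By convexity this gives $w$ with $\av w>\rho$ and $\En(w)<b$. Choose $\ell$ so that $g=\min(1,\ell v)$ satisfies $\av{gw}>\rho$. Note that $0<g\le1$ and $g^2/v\le\ell$.

We first approximate within each stratum. Write $k_x(\omega)=\iint K(u,t)\omega(u)\omega(t)\,dQ_x(u)\,dQ_x(t)$. For each $x$ and each small $\epsilon>0$, some $\omega\in\mathcal W\cup\{0\}$ satisfies
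\[
\int\omega\ge\int w(x,u)\,du-\epsilon,\qquad k_x(\omega)\le\var(\psi_w\mid X=x)+\epsilon .
\]
To see this, set $w(x,\cdot)$ to zero outside $[\epsilon/4,1-\epsilon/4]$ and on a Lebesgue null set that carries the singular part of $dQ_x$. Then approximate it in $L^1(du+dQ_x)$ by members of $\mathcal W$ supported in $[\epsilon/8,1-\epsilon/8]$, where this measure is finite. Let $\omega^x$ be the first such $\omega$ in a fixed enumeration. It is measurable in $x$, and for small $\epsilon$,
\begin{equation}\label{eq:two}
E\Big(g\int\omega^X\Big)>\rho,\qquad E\{g^2k_X(\omega^X)/v\}<b .
\end{equation}
Both inequalities survive if we set $\omega^x=0$ on a set of small probability. We may thus assume that $\omega^x$ takes finitely many values, all supported in some $[\epsilon_0,1-\epsilon_0]$. We may further assume, for a large $M$, that $\omega^x=0$ unless
\[
|x|\le M,\qquad F_0(-M\mid x)<\epsilon_0,\qquad F_0(M\mid x)>1-\epsilon_0 .
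\]

We now pool strata. Partition $\mathbb R^d$ into dyadic cubes of side $2^{-r}$, and ignore cubes of probability zero. Let $F^r(\cdot\mid x)$ be the distribution function of $Y(0)$ in the cube containing $x$, weighted by $g$. Label each cube with its most probable value of $\omega^X$. Change the label to zero unless $F^r(-M\mid x)<\epsilon_0$ and $F^r(M\mid x)>1-\epsilon_0$. The finitely many cubes with nonzero labels, together with $\ell$, form a candidate. Let $\omega^{r,x}$ be the label at $x$.

By martingale convergence and Fubini's theorem, for almost every $x$ we have $F^r(y\mid x)\to F_0(y\mid x)$ for almost every $y$ and for $y=\pm M$. Likewise $\omega^{r,x}=\omega^x$ for all large $r$. So the size of the candidate tends to the first quantity in \eqref{eq:two}. Its conditional variance at $x$ is
\[
\int_{-M}^M\int_{-M}^MK\{F_0(y\mid x),F_0(y'\mid x)\}\,\omega^{r,x}\{F^r(y\mid x)\}\,\omega^{r,x}\{F^r(y'\mid x)\}\,dy\,dy' .
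\]
This is at most $M^2$. It tends to $k_x(\omega^x)$, because $F_0(\cdot\mid x)$ maps Lebesgue measure to $dQ_x$ on $(0,1)$. Since $g^2/v\le\ell$, bounded convergence shows that $m_s^2V_s$ tends to the second quantity in \eqref{eq:two}. $\Box$

\medskip\noindent
\emph{Proof of Theorem \ref{thm:upper}.}
Write $\Ot(a_n)$ for $O_P(L^Ca_n)$, where $C$ is some absolute constant, and put $\delta_n=n^{-1/2}+r_n$. Under each set of hypotheses, a term $\Ot(\delta_n)$ is $o_P(L^{-C})$ for every $C$.

\emph{Step 1: expansion.} Condition on $I_1$. For $k\le L$ we have $h_j/\hat\pi_a\le L$, so $|h_j\phi_a|\le L+1$. With $\pi_1=\pi$ and $\pi_0=1-\pi$,
\begin{equation}\label{eq:bias}
\big|E[h_j\{\phi_a(y)-F_{aj}(y)\}]\big|=\Big|E\Big[\frac{h_j}{\hat\pi_a}(\pi_a-\hat\pi_a)\{F_a(y\mid X)-\hat F_a(y\mid X)\}\Big]\Big|\le Lr_n .
\end{equation}
On either $I_2$ or $I_3$, let $e_{aj}(y)$ be the sample mean of $h_j\{\phi_a(y)-F_{aj}(y)\}$. Its mean square is at most a constant times $L^3\delta_n^2$. There are at most $2L^2$ triples $(k,j,a)$. So Markov's inequality shows that $e_{aj}(\pm L)$, the $L^2[-L,L]$ norm of $e_{aj}$, and the error in estimating $p_j$ are $\Ot(\delta_n)$, uniformly over the triples. The error in estimating $F_{aj}$ is $e_{aj}$ divided by the estimate of $p_j$.

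It follows that, with probability tending to one, every admissible scheme satisfies
\[
p_j\ge1/L,\qquad m_s\ge\rho,\qquad F_{aj}(-L)<\epsilon_s,\qquad F_{aj}(L)>1-\epsilon_s .
\]
For such a scheme, the second integrand in \eqref{eq:taus} vanishes outside $[-L,L]$. Moreover $|\tau_s|\le2L$, $\sup|\xi_s|=O(L^2)$, and $E(\xi_s)=\Ot(r_n)$ by \eqref{eq:taus} and \eqref{eq:bias}.

Let $\mathbb P_3$ denote the mean over $I_3$, which is independent of $\hat s$. Since $w_j$ is $L$-Lipschitz, Taylor expansion of $W_j$ gives, for $s=\hat s$,
\begin{equation}\label{eq:exp}
\hat\tau_s-\tau_s=\frac{m_s}{\hat m_s}\,\mathbb P_3\xi_s+\Ot(\delta_n^2)=\mathbb P_3\xi_s-E(\xi_s)+\Ot(n^{-1}+r_n).
\end{equation}
The same bounds on $I_2$ show that substituting $\tilde m_s,\tilde F_{aj},\tilde\tau_s$ changes $\xi_s$ by $\Ot(\delta_n)$ in supremum norm. With $\sigma_s^2=\var(\xi_s\mid I_1)$, Chebyshev's inequality then gives
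\begin{equation}\label{eq:varest}
\tilde V_s-\sigma_s^2=\Ot(\delta_n)\quad\text{uniformly over admissible }s .
\end{equation}
None of the constants depends on the law.

\emph{Step 2: Property 1.} Some candidate has all $p_j>0$ and size above $\rho$ when it is formed with $\pi^*$. Indeed, take $\ell$ large, cubes that cover most of the probability, and $\int w_j$ close to one. When it is formed with $\hat\pi$, its $p_j$ converge in probability, and its $F_{aj}$ converge uniformly in probability to fixed distribution functions. So it is admissible with probability tending to one. Now \eqref{eq:exp} gives $\hat\tau-\tau_n=\Ot(\delta_n)$.

\emph{Step 3: Property 2.} If no scheme is admissible, neither limit fails. Otherwise, condition on $I_1$ and $I_2$. The remainder in \eqref{eq:exp}, multiplied by $\sqrt n$, is $o_P(L^{-C})$ for every $C$. If $\sigma_{\hat s}\ge1/L$, the Berry--Esseen theorem shows that the leading term is normal with variance $\sigma_{\hat s}^2/n_3$, up to an error $O(L^3n^{-1/2})$ in its distribution function. If $\sigma_{\hat s}<1/L$, the leading term is $O_P(L^{-1}n^{-1/2})$, which is negligible relative to the half-width of the interval. Together with \eqref{eq:varest}, the two cases prove the claim.

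\emph{Step 4: Property 3.} Fix a candidate from Lemma \ref{lem}. As in Step 2, it is admissible with probability tending to one. For this candidate, $h_j$ and $h_j/\hat\pi_a$ are bounded Lipschitz functions of $\hat\pi$. With probability tending to one, the integrand in \eqref{eq:xi}, summed over $a$, vanishes outside a fixed bounded interval. So $\xi_s$ converges in $L^2(P_0)$, in probability, to its value at the true $\pi$ and $F_a$. At the truth $F_1(y\mid x)=F_0(y-\theta\mid x)$, so the terms that depend only on $X$ cancel, and the limit is
\[
\sum_j\frac{h_j}{m_s}\,\frac{A-\pi}{v}\,\big[\psi_j(Y(0))-E\{\psi_j(Y(0))\mid X\}\big].
\]
Its variance is $V_s$. Since $\eta$ is arbitrary, \eqref{eq:varest} gives $\sigma_{\hat s}^2\le V(\rho)+o_P(1)$.

Along a local sequence, $\pi$ and the law of $X$ do not change, and $F_a$ changes by $O(n^{-1/2})$ uniformly. The likelihood ratio of the sample has bounded second moment, so the sequence is contiguous to $P_0$. Since $\|\hat\pi-\pi\|=O_P(n^{-\gamma})$, it follows that $r_n=O_P(n^{-1/2-\gamma})$ along the sequence. By Property 2, the limits $T^\pm$ are valid there, and $T^+$ satisfies \eqref{eq:valid}.

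If $V(\rho)=0$, the proof is complete. Otherwise, take any subsequence along which $\sigma_{\hat s}$ converges in law under $P_0$, say to $S\le V(\rho)^{1/2}$. By Step 3, $\sqrt n(T^+-\theta)$ converges in law to $S(Z+z)$, where $Z$ is standard normal and independent of $S$. For $t>0$, Theorem \ref{thm:lower} gives
\[
E\{\Phi(t/S-z)\}\le\Phi\{tV(\rho)^{-1/2}-z\},
\]
with $t/0=\infty$. This forces $S=V(\rho)^{1/2}$ almost surely. Hence $\sigma_{\hat s}^2\to V(\rho)$ in probability, and Step 3 and \eqref{eq:varest} give the remaining claims. $\Box$

\medskip\noindent
\emph{Proof of Theorem \ref{thm:shape}.}
\emph{Property 1.} By Proposition \ref{prop:kkt}, $\kappa>0$. If $h(x)=0$, then $w(x,\cdot)=0$ and $c_w(x,\cdot)=0<\kappa$. By \eqref{eq:kkt}, this can happen only on a null set.

\emph{Property 2.} Here $q$ does not depend on $x$. For $\omega:(0,1)\to[0,1]$, let
\[
k(\omega)=\iint K(u,t)(\omega q)(u)(\omega q)(t)\,du\,dt,\qquad R(h)=\inf\Big\{k(\omega)^{1/2}:\int\omega=h\Big\}.
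\]
Since $k^{1/2}$ is convex, so is $R$. It is finite on $[0,1)$ and has $R(0)=0$. Write $w_x=w(x,\cdot)$. For almost every $x$ and all $\omega$ with $k(\omega)<\infty$, convexity and \eqref{eq:kkt} give
\[
k(\omega)-k(w_x)\ge2v\int(\omega-w_x)c_w\ge2\kappa v\int(\omega-w_x).
\]
So $h(x)$ minimizes $R(h)^2-2\kappa v(x)h$ over $[0,1]$.

Suppose that $0<h_1<h_2$ are such minimizers for the values $v_1$ and $v_2$. The one-sided first order conditions and the convexity of $R$ give
\[
\kappa v_2\ge R(h_2)R'_-(h_2)\ge\frac{h_2}{h_1}R(h_1)R'_+(h_1)\ge\frac{h_2}{h_1}\kappa v_1 .
\]
Thus $h_1<h_2$ implies both $v_1<v_2$ and $h_2/v_2\le h_1/v_1$. So $h$ is a nondecreasing function of $v$, and $h/v$ is nonincreasing.

\emph{Property 3.} The function $w=\rho v/E(v)$ is feasible and lies strictly between $0$ and $1$. By \eqref{eq:hoeff}, $\iint K(u,t)q_x(u)q_x(t)\,du\,dt\le\sigma^2(x)$. Since $K>0$ on $(0,1)^2$, equality holds exactly when $dQ_x$ has no singular part. Hence $V(\rho)\le\rho^{-2}\En(w)\le V_O$.

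Put $\Gamma_x(u)=\int K(u,t)q_x(t)\,dt$. By Proposition \ref{prop:kkt}, both inequalities are equalities if and only if $Q_x$ is locally absolutely continuous and $q_x\Gamma_x=b^2$ almost everywhere, for one constant $b$. We have $b>0$ because $V_O>0$. A normal law with variance $b^2$ meets this condition, since then $\Gamma_x=b\,\Phi'\circ\Phi^{-1}$.

Conversely, assume the condition and let $\mu$ be the mean in stratum $x$. Then $\Gamma_x>0$ on $(0,1)$ and $\Gamma_x'=\mu-Q_x$. So the locally absolutely continuous function $\log\Gamma_x+(Q_x-\mu)^2/(2b^2)$ has derivative zero and is constant. Since $\Gamma_x$ vanishes at $0$ and $1$, the range of $Q_x$ is the whole line. Since $q_x=b^2/\Gamma_x$, the function $\Phi\{(Q_x-\mu)/b\}$ has constant derivative. It therefore equals $u$, so $Q_x=\mu+b\Phi^{-1}$.

\emph{Property 4.} Fix $x$ with $h(x)>0$, and let $u^*$ be the essential supremum of $\{u:w(x,u)>0\}$. We have
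\[
\frac{G_w(x,u)}{1-u}=\frac1{v(x)}\int_0^1\min\Big\{t,\frac{u(1-t)}{1-u}\Big\}w(x,t)q_x(t)\,dt,
\]
which is strictly increasing on $(0,u^*)$. Multiplying by $(1-u)q_x(u)$ shows that $c_w(x,\cdot)$ is strictly increasing there too. By \eqref{eq:kkt}, $c_w\le\kappa$ at points arbitrarily close to $u^*$ from below. So $c_w<\kappa$ on $(0,u^*)$, which forces $w=1$ there. $\Box$

\medskip\noindent
\emph{Verification of Table \ref{tab}.}
We check \eqref{eq:kkt} for the stated $w$. For the normal law, $c_w=h\sigma^2/v$. In the other rows we use that $G_w$ is concave, and linear where $w=0$.

For the Laplace law with scale $b$, we have $\sigma^2=2b^2$ and $q=b/\min(u,1-u)$. Then $c_w$ is largest on the excluded tails, where it equals $-b^2v^{-1}\log\bar h$. For the exponential law, $q=\sigma/(1-u)$. Then $c_w$ is largest on $u\ge h$, where it equals $\sigma^2v^{-1}(-\log\bar h-h)$. For the uniform law, $q=\sqrt{12}\,\sigma$. Then $c_w$ is largest on the excluded middle, or at $u=1/2$ if $h=1$, where it equals $3\sigma^2h^2/(2v)$.

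The stated $h$ makes each maximum equal to $\kappa$, or at most $\kappa$ when $h=1$. Finally, $e(h)=\var(\psi_w\mid X)/\sigma^2$ follows by direct integration. $\Box$

\end{document}
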